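\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}

\title{Optimal Approximation of Diverse Feature Sets\\with Random Feature Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternative feature selection asks for $m$ high-quality sets of $k$ features such that any two share at most $t$ features.
We show how to remove the pairwise constraints for an arbitrary black-box notion of quality.
Suppose that independent sampling of features, with probabilities slightly inside a simple polytope, reaches some quality with non-negligible probability.
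Then one can efficiently find $m$ alternatives that \emph{all} reach this quality and satisfy the constraints exactly, even if $m$ is exponential in~$t$.
As the main consequence, we determine the approximation threshold for monotone objectives with submodularity ratio~$\gamma$, such as $R^2$ in linear regression.
If $t \geq C\eps^{-2}\ln(m/\eps)$ for an absolute constant~$C$, each of our alternatives attains a fraction $1-e^{-\gamma}-\eps$ of the optimal average quality.
No algorithm with polynomially many evaluations beats $1-e^{-\gamma}$.
Thus, in this range, many alternatives are exactly as approximable as one feature set.
We also obtain guarantees for regularized models and determine, up to a constant factor, the loss from not fixing $m$ in advance.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}

A dataset often supports several small models that predict similarly well but use different features.
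Reporting just one of them hides the competing explanations.
Bach~\cite{bach} therefore introduced \emph{alternative feature selection}, in which a user requests several feature sets and bounds their pairwise overlap.
The formulation is meant to work with any feature-selection method.
However, its approximation guarantees only cover qualities that are sums of individual feature scores, and exact search for all sets at once scales poorly.
For qualities obtained by training a model, the proposed search is a hill climber without a guarantee.

\paragraph{Problem statement}

We seek $m$ sets of $k$ features with pairwise overlap at most~$t$ that maximize the summed or the minimum quality.
Our question is whether this problem is harder to approximate than selecting one set.
There are two apparent obstacles.
First, quadratically many constraints couple the sets.
Second, the minimum requires all sets to be good simultaneously, although the quality of a randomly rounded set need not be concentrated.

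\paragraph{Related work}

For additive qualities, \cite{bach} obtains the ratio $t/k$ by placing the same $t$ features in all sets.
Choosing the common features greedily, as in~\cite{do,neumann}, yields $1-e^{-\gamma t/k}$ for submodularity ratio~$\gamma$.
Both ratios vanish as the alternatives become more dissimilar.
Other algorithms for diverse solutions use the summed distance, approximate the minimum distance, or need time exponential in~$m$ (cf.~Section~\ref{sec:related}).

\paragraph{Contributions}

We make four contributions.

First, we prove a rounding theorem for arbitrary quality functions (cf.~Theorem~\ref{thm:round}).
It turns one product distribution into $m$ alternatives, each as good as a lucky sample from that distribution.
It also replaces the simultaneous search by $m$ separate searches with one additional linear constraint each.

Second, we show that $1-e^{-\gamma}$ is the exact approximation threshold for submodularity ratio~$\gamma$ whenever $\ln m = o(t)$ (cf.~Theorem~\ref{thm:main} and Proposition~\ref{prop:threshold}).
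The ratio does not depend on $t/k$, and one solution achieves it for both the sum and the minimum.

Third, we apply the rounding theorem to additive qualities and to smooth convex losses (cf.~Propositions~\ref{prop:uni} and~\ref{prop:embedded}).
For additive qualities and a fixed dissimilarity threshold, we also show that the problem is not $\mathcal{APX}$-hard, even for unrestricted~$m$, unless $\mathcal{NP}\subseteq\mathcal{P}/\mathrm{poly}$ (cf.~Proposition~\ref{prop:table}).

Fourth, we show that letting users stop after any number of alternatives costs a factor of $\Theta(1+\log(k/t))$ in minimum quality, for fixed~$\gamma$ and sufficiently large~$t$ (cf.~Proposition~\ref{prop:seq}).

\paragraph{Outline}

Section~\ref{sec:fundamentals} fixes notation.
Section~\ref{sec:approach} develops the results.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open.
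Appendix~\ref{sec:appendix} holds the longer proofs.

\section{Fundamentals}
\label{sec:fundamentals}

This section provides notation (cf.~Section~\ref{sec:notation}) and our classes of quality functions (cf.~Section~\ref{sec:quality}).

\subsection{Notation}
\label{sec:notation}

The features are $[n]=\{1,\dots,n\}$, and $Q(S)\in\mathbb{R}$ is the quality of $S\subseteq[n]$.
We write $Q(j\mid S)=Q(S\cup\{j\})-Q(S)$.
In~\cite{bach}, users choose a set size~$k$, a number~$a$ of alternatives, and a threshold~$\tau$ on the Dice dissimilarity.
This amounts to
\[
m=a+1 \text{ sets with pairwise overlap at most } t=\lfloor(1-\tau)k\rfloor .
\]
Unless stated otherwise, $m\geq2$ and $1\leq t<k\leq n$.

For $x\in[0,1]^n$, the random set $R(x)$ contains each feature~$j$ independently with probability~$x_j$.
Evaluating~$Q$, an arithmetic operation, and drawing a uniform number each count as one step.
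We use the following form of the Chernoff bound.
If $X$ is a sum of independent $[0,1]$-valued variables and $\E X\leq b-s$ with $s>0$, then
\begin{equation}
\Pr[X>b]\leq \exp\bigl(-s^2/(2b)\bigr).
\label{eq:chernoff}
\end{equation}

\subsection{Measuring Feature-Set Quality}
\label{sec:quality}

We call $Q$ \emph{monotone} if $Q(\emptyset)=0$ and $Q(j\mid S)\geq0$ for all $j$ and~$S$.
It is \emph{univariate} if $Q(S)=\sum_{j\in S}q_j$ with $q_j\geq0$.

\begin{definition}[Submodularity ratio~\cite{das}]
A monotone $Q$ has submodularity ratio (at least) $\gamma\in(0,1]$ if all sets $S,O$ of size at most~$k$ satisfy
\[
\sum_{j\in O}Q(j\mid S)\geq\gamma\,\bigl(Q(S\cup O)-Q(S)\bigr).
\]
\end{definition}

Submodular functions have $\gamma=1$.
For $R^2$ in linear regression, one may take the smallest eigenvalue of any $2k\times2k$ principal submatrix of the feature-correlation matrix~\cite{das}.
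Similar bounds hold for log-likelihoods under restricted strong concavity and smoothness~\cite{elenberg}.

We use two known results on selecting one set of size~$k$.
Greedy forward selection has ratio $1-e^{-\gamma}$~\cite{das}.
Conversely, for constant $\gamma\in(0,1]$ and $\eps>0$, no algorithm with polynomially many evaluations of~$Q$ has ratio $1-e^{-\gamma}+\eps$~\cite[Section~4]{harshaw}.

\section{Approximating Alternative Feature Selection}
\label{sec:approach}

We first state the problem (cf.~Section~\ref{sec:problem}).
Second, we handle its constraints without any assumption on~$Q$ (cf.~Section~\ref{sec:constraints}).
Third, we treat specific objectives (cf.~Section~\ref{sec:objectives}).
Fourth, we draw conclusions on complexity (cf.~Section~\ref{sec:complexity}).
Fifth, we turn to sequential search (cf.~Section~\ref{sec:sequential}).

\subsection{Optimization Problem}
\label{sec:problem}

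\begin{definition}[Packing]
A packing is a list $S_1,\dots,S_m\subseteq[n]$ with $|S_i|\leq k$ and $|S_i\cap S_l|\leq t$ for all $i\neq l$.
We write $\OPT_m$ for the maximum of $\frac1m\sum_iQ(S_i)$ over all packings.
\end{definition}

The \emph{simultaneous-search problem} of~\cite{bach} maximizes $\sum_iQ(S_i)$ (\emph{sum-aggregation}) or $\min_iQ(S_i)$ (\emph{min-aggregation}) over packings whose sets have size exactly~$k$.
If every set of such a packing has quality at least $\alpha\cdot\OPT_m$, it is an $\alpha$-approximation for both objectives.
For monotone~$Q$, exact sizes come for free under the condition that~\cite{bach} assumes for its own guarantee:

\begin{proposition}[Padding]
\label{prop:padding}
If $n\geq k+a(k-t)$, the sets of any packing can be enlarged in polynomial time to a packing with all sizes equal to~$k$.
\end{proposition}

\begin{proof}
Let $|S_i|<k$.
We can add a feature to $S_i$ unless it lies in $S_i$ or in some $S_l$ with $|S_i\cap S_l|=t$.
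This excludes at most $k-1+a(k-t)<n$ features.
\end{proof}

\subsection{Constraints -- Decoupling Alternatives}
\label{sec:constraints}

We relax packings to a polytope, replace the overlap constraints by random costs, and then combine both steps.

\subsubsection{Relaxation}

Define
\[
c(u)=\frac{\lfloor mu\rfloor}{m-1}\quad(0\leq u<1),\qquad \varphi(s)=2\int_0^sc(u)\,du\quad(0\leq s\leq1).
\]
The function $\varphi$ is convex, non-decreasing, and linear between the points $d/m$, where it equals $\frac{d(d-1)}{m(m-1)}$.
For $s,\theta\in[0,1]$, it satisfies
\begin{equation}
\varphi(\theta s)\leq\theta\varphi(s)\qquad\text{and}\qquad s^2\leq\varphi(s)+s/m .
\label{eq:phi}
\end{equation}
The second inequality holds at the points $d/m$, and hence in between by convexity of~$s^2$.
Our relaxation is the polytope
\[
P_m=\Bigl\{x\in[0,1]^n:\ \sum_jx_j\leq k,\ \ \sum_j\varphi(x_j)\leq t\Bigr\}.
\]
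Linear optimization over $P_m$ is a linear program with $O(nm)$ constraints.
For $m=1$, we set $\varphi=0$.
The following observation is the double counting behind the Johnson bound~\cite{johnson}.

\begin{proposition}[Validity of the relaxation]
\label{prop:relax}
If feature~$j$ occurs in $d_j$ sets of a packing, then $(d_j/m)_j\in P_m$.
\end{proposition}

\begin{proof}
We have $\sum_jd_j\leq mk$ and $\sum_jd_j(d_j-1)=\sum_{i\neq l}|S_i\cap S_l|\leq m(m-1)t$.
\end{proof}

\subsubsection{Random Feature Costs}

Each feature~$j$ ranks the $m$ alternatives by a uniformly random bijection $i\mapsto r_{ij}\in\{0,\dots,m-1\}$.
These bijections are independent.
Alternative~$i$ pays
\[
\cost_i(S)=\sum_{j\in S}\frac{r_{ij}}{m-1}.
\]
We also set $U_{ij}=(r_{ij}+\xi_{ij})/m$ with independent uniform $\xi_{ij}\in[0,1)$, as in Latin hypercube sampling~\cite{mckay}.
Each vector $U_i=(U_{ij})_j$ is uniform on $[0,1)^n$, and feature~$j$ costs $c(U_{ij})\leq1$ for alternative~$i$.
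Cheap sets are dissimilar, no matter how they are chosen:

\begin{proposition}[Cheap sets overlap little]
\label{prop:cheap}
Let $\eps\in(0,1/4]$.
Let each $S_i$ be determined by $U_i$ and by randomness independent of $(U_1,\dots,U_m)$.
With probability at least $1-m^2e^{-\eps^2t/1024}$, any two of the sets that satisfy $\cost_i(S_i)\leq(\frac12-\frac{\eps}{32})t$ share at most $t$ features.
\end{proposition}

\begin{proof}
Let $X_{il}=|\{j\in S_i:r_{lj}<r_{ij}\}|$.
Every shared feature ranks one of the two alternatives before the other, so $|S_i\cap S_l|\leq X_{il}+X_{li}$.
Given $U_i$ and $S_i$, the variable $X_{il}$ is a sum of independent indicators with mean $\cost_i(S_i)$.
If this mean is within the budget, Equation~\ref{eq:chernoff} bounds the conditional probability of $X_{il}>t/2$ by $e^{-\eps^2t/1024}$.
A union bound over ordered pairs completes the proof.
\end{proof}

This suggests a method that we call \emph{Random-Cost Search}.
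It draws the ranks and solves, separately for each~$i$ and with a fixed tie-breaking rule,
\begin{equation}
\max_S\ Q(S)\qquad\text{subject to:}\quad|S|\leq k,\quad\cost_i(S)\leq\bigl(\tfrac12-\tfrac{\eps}{32}\bigr)t .
\label{eq:rcs}
\end{equation}
It remains to show that all $m$ problems have good solutions and that we can find such solutions efficiently.

\subsubsection{Rounding}

\begin{example}[Failure of direct rounding]
Let $m=2$, $n=2k$, and $x_j=1/2$ for all~$j$.
Then $x\in P_2$ for every~$t$.
Two independent copies of $R(x)$ share about $k/2$ features, which may be far too many.
The sets $\{j:U_{ij}<x_j\}$ have the same distribution and are disjoint.
However, if quality only depends on whether feature~1 is selected, they are never both good.
\end{example}

We repair the second construction with a few additional features.
Their number depends neither on~$k$ nor on~$Q$ (cf.~Appendix~\ref{app:repair} for the proof):

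\begin{proposition}[Repairing a random set]
\label{prop:repair}
Let $Q$ be arbitrary, $y\in[0,1]^n$, $p,\eta\in(0,1]$, $\delta\in(0,1/2]$, and $\Pr[Q(R(y))\geq v]\geq p$.
Given $y,p,\delta$, and a uniformly random $U\in[0,1)^n$, a randomized algorithm with runtime $\mathrm{poly}(n,1/p,1/\delta)$ returns a set~$S$ such that, with probability at least $1-\delta$,
\[
Q(S)\geq v\qquad\text{and}\qquad|\{j\in S:U_j\geq(1+\eta)y_j\}|\leq\frac{C_0}{\eta}\ln\frac1{p\delta}.
\]
Here, $C_0$ is an absolute constant.
\end{proposition}

\begin{theorem}[Rounding for arbitrary quality functions]
\label{thm:round}
There is an absolute constant $C_1$ with the following property.
Let $Q$ be arbitrary, $\eps\in(0,1/4]$, $p\in(0,1]$, and $y\in(1-\eps)P_m$.
Suppose that
\[
\Pr[Q(R(y))\geq v]\geq p\qquad\text{and}\qquad t\geq C_1\eps^{-2}\ln(m/p).
\]
Then each of the following methods returns, with probability at least $0.95$, a packing in which every set has quality at least~$v$:
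\begin{enumerate}
\item an algorithm that receives $y$ and $p$ and has runtime $\mathrm{poly}(n,m,1/p)$;
\item Random-Cost Search, which needs none of $y$, $p$, and~$v$.
\end{enumerate}
If $Q$ is monotone and $n\geq128k^2/(\eps t)$, one may additionally require size exactly~$k$ in both methods.
\end{theorem}

\begin{proof}
For each~$i$, obtain $S_i$ from Proposition~\ref{prop:repair} with $U=U_i$, $\eta=\eps/2$, and $\delta=1/(100m)$.
Let $z=(1+\eta)y$, which lies in $(1-\eps/2)P_m$, and let $T_i=\{j:U_{ij}<z_j\}$.
For large~$C_1$, with probability at least $0.99$, all $i$ satisfy $Q(S_i)\geq v$ and $|S_i\setminus T_i|\leq\eps t/16$.

By Equation~\ref{eq:phi},
\[
\E|T_i|\leq\bigl(1-\tfrac\eps2\bigr)k,\qquad\E\,\cost_i(T_i)=\tfrac12\sum_j\varphi(z_j)\leq\bigl(\tfrac12-\tfrac\eps4\bigr)t .
\]
By Equation~\ref{eq:chernoff}, except with probability $2me^{-\eps^2t/64}$, all $i$ satisfy $|T_i|\leq(1-\frac\eps4)k$ and $\cost_i(T_i)\leq(\frac12-\frac\eps8)t$.
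Since no feature costs more than~1, we obtain
\[
|S_i|\leq k\qquad\text{and}\qquad\cost_i(S_i)\leq\bigl(\tfrac12-\tfrac\eps{16}\bigr)t .
\]
Proposition~\ref{prop:cheap} now shows that the $S_i$ form a packing, except with probability $m^2e^{-\eps^2t/1024}$.
This gives the first method.
Further, $S_i$ is feasible for Equation~\ref{eq:rcs}, so the optimizers of that problem have quality at least~$v$.
Applying Proposition~\ref{prop:cheap} to them gives the second method.

For exact sizes, consider the features with $U_{ij}<2k/n$.
Their number is binomial with mean $2k$, so it is at least~$k$ except with probability $e^{-k/4}$.
Each costs at most $4k/n$.
Filling $S_i$ with such features adds at most $4k^2/n\leq\eps t/32$ to its cost, which stays within the budget.
For large~$C_1$, all failure probabilities sum to at most $0.05$.
\end{proof}

\begin{example}[Necessity of the logarithms]
Let $k=n=4t$, $\eps=1/4$, and $y_j=3/8$.
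Then $y\in(1-\eps)P_m$ because $\varphi(1/2)\leq1/4$.
First, call a set good if it has more than $t$ features.
For large~$t$, the set $R(y)$ is good with probability close to~1, but a packing contains at most $16^t$ good sets.
Second, call a set good if it contains $[t+1]$.
Then $p=(3/8)^{t+1}$, but no packing contains two good sets.
Thus, $t$ must grow linearly with both $\ln m$ and $\ln(1/p)$ in Theorem~\ref{thm:round}.
\end{example}

\subsection{Objective Functions -- Finding Alternatives}
\label{sec:objectives}

By Theorem~\ref{thm:round}, we only need to find one good vector~$y$.
We do so for wrapper, filter, and embedded objectives.
Throughout this section, $\eps\in(0,1/4]$ and
\begin{equation}
t\geq C\eps^{-2}\ln(m/\eps)
\label{eq:range}
\end{equation}
for a sufficiently large absolute constant~$C$.
This permits up to $\eps\,e^{\eps^2t/C}$ sets.
We say that a packing can be found \emph{efficiently} if a randomized algorithm finds it with probability at least $0.9$ in time $\mathrm{poly}(n,m,1/\eps)$.
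All objectives below are monotone.
Thus, the sets can be given size exactly~$k$ if $n\geq k+a(k-t)$ or $n\geq Ck^2/(\eps t)$.

\paragraph{Wrapper feature selection}

We run the continuous greedy algorithm~\cite{calinescu} over $P_m$ on a truncated objective (cf.~Appendix~\ref{app:greedy} for the proof):

\begin{proposition}[Finding a product distribution]
\label{prop:greedy}
Let $Q$ have submodularity ratio~$\gamma$, let $m\geq1$, and let $\theta,\delta\in(0,1)$ and $\eps\in(0,1/4]$ satisfy $e^{-(1-\theta)^2k/2}\leq\eps$.
Equation~\ref{eq:range} is not needed.
In time $\mathrm{poly}(n,m,1/\eps,1/\delta)$, one can compute $y\in\theta P_m$ such that, with probability at least $1-\delta$ over this computation,
\[
\Pr\bigl[Q(R(y))\geq(1-e^{-\gamma\theta}-5\eps)\,\OPT_m\bigr]\geq\frac{\eps^2}{2m}.
\]
\end{proposition}

\begin{theorem}[Approximation quality for submodularity ratio $\gamma$]
\label{thm:main}
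Let $Q$ have submodularity ratio~$\gamma$, and assume Equation~\ref{eq:range}.
One can efficiently find a packing with
\[
\min_iQ(S_i)\geq(1-e^{-\gamma}-\eps)\,\OPT_m .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:greedy} with $\theta=1-\eps$ and $\delta=0.05$.
Its condition follows from $k>t$ and Equation~\ref{eq:range}.
For $p=\eps^2/(2m)$, we have $\ln(m/p)\leq3\ln(m/\eps)$, so Theorem~\ref{thm:round} applies.
Each set reaches a fraction $1-e^{-\gamma(1-\eps)}-5\eps\geq1-e^{-\gamma}-6\eps$ of $\OPT_m$.
Finally, replace $\eps$ by $\eps/6$.
\end{proof}

\paragraph{Univariate filter feature selection}

For additive qualities, the relaxation is a linear program.

\begin{proposition}[Approximation quality for univariate qualities]
\label{prop:uni}
Let $Q$ be univariate, and assume Equation~\ref{eq:range}.
One can efficiently find a packing with $\min_iQ(S_i)\geq(1-2\eps)\,\OPT_m$.
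\end{proposition}

\begin{proof}
Let $x$ maximize $\langle q,x\rangle$ over $P_m$.
This value is at least $\OPT_m$ by Proposition~\ref{prop:relax}.
It is also at least $\max_jq_j$ since $P_m$ contains the unit vectors.
Hence, $Q(R((1-\eps)x))$ has mean $\mu=(1-\eps)\langle q,x\rangle$ and variance at most $\mu\max_jq_j\leq2\mu^2$.
By the Paley--Zygmund inequality, it reaches $(1-\eps)\mu$ with probability at least $\eps^2/3$.
Apply Theorem~\ref{thm:round}.
\end{proof}

Bach~\cite{bach} asks whether one solution can always optimize both aggregations.
Under Equation~\ref{eq:range}, this holds for univariate qualities up to the factor $1-2\eps$.

\paragraph{Embedded feature selection}

Let $L:\mathbb{R}^n\to\mathbb{R}_{\geq0}$ be a convex, differentiable training loss with
\begin{equation}
L(\beta+h)\leq L(\beta)+\langle\nabla L(\beta),h\rangle+h^\top\Gamma h\qquad\text{for all }\beta,h,
\label{eq:smooth}
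\end{equation}
where the matrix $\Gamma$ has diagonal entries at most~1.
Suitably scaled squared and logistic losses on standardized features qualify, whatever the correlations between features.
For a ridge parameter $\lambda\geq0$, let
\[
Q_\lambda(S)=\sup\bigl\{L(0)-L(\beta)-\lambda\|\beta\|_2^2:\ \mathrm{supp}(\beta)\subseteq S\bigr\}.
\]
We embed the search for alternatives into training via the perspective relaxation~\cite{pilanci,xie}.
That is, we maximize over $x\in P_m$ the concave function
\begin{equation}
\Psi(x)=\max_\beta\Bigl(L(0)-L(\beta)-(\lambda+1)\sum_j\beta_j^2/x_j\Bigr),
\label{eq:psi}
\end{equation}
where $x_j=0$ forces $\beta_j=0$.
We count one such model fit as one step.

\begin{proposition}[Approximation quality for smooth losses]
\label{prop:embedded}
Assume Equations~\ref{eq:range} and~\ref{eq:smooth}.
One can efficiently find a packing with
\[
\min_iQ_\lambda(S_i)\geq(1-3\eps)\,\OPT_m(Q_{\lambda+1})\geq(1-3\eps)\,\frac{\lambda}{\lambda+1}\,\OPT_m(Q_\lambda).
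\]
\end{proposition}

Appendix~\ref{app:embedded} contains the proof.
Equation~\ref{eq:psi} also reveals which regularizer corresponds to diversity.
As $m\to\infty$, the constraints of $P_m$ become $x_j\leq1$, $\sum_jx_j\leq k$, and $\sum_jx_j^2\leq t$.
By H\"older's inequality, minimizing $\sum_j\beta_j^2/x_j$ under one of them at a time gives
\[
\|\beta\|_2^2,\qquad\|\beta\|_1^2/k,\qquad\|\beta\|_{4/3}^2/\sqrt t .
\]
The joint minimum lies between the maximum and the sum of these terms, as the coordinate-wise minimum of the three minimizers shows.
Thus, bounded overlap leads to the $\ell_{4/3}$ norm in the same way as sparsity leads to the $\ell_1$ norm.

\subsection{Approximation Complexity}
\label{sec:complexity}

\paragraph{Subexponentially many alternatives}

The ratio in Theorem~\ref{thm:main} is optimal.

\begin{proposition}[Approximation threshold]
\label{prop:threshold}
Fix $\gamma\in(0,1]$, $\tau\in(0,1)$, $\eps>0$, and a function $h(k)=o(k)$.
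Consider the simultaneous-search problem with either aggregation, submodularity ratio~$\gamma$, and $n\geq k+a(k-t)$.
\begin{enumerate}
\item For $a\leq2^{h(k)}$, a randomized polynomial-time algorithm has ratio $1-e^{-\gamma}-\eps$.
\item For any fixed~$a$, no algorithm with polynomially many evaluations of~$Q$ has ratio $1-e^{-\gamma}+\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Only finitely many admissible pairs $(k,a)$ violate Equation~\ref{eq:range}.
For these, exhaustive search takes polynomial time.
For the others, use Theorem~\ref{thm:main} and Proposition~\ref{prop:padding}.

For the second claim, take an instance of selecting one set.
Create $m$ copies of each feature, and give a set of copies the quality of the underlying set of original features.
This preserves monotonicity and the submodularity ratio.
The new instance has $m$ disjoint copies of the optimal set.
Hence, the best set in an $\alpha$-approximate solution yields an $\alpha$-approximation for the original instance.
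The lower bound of~\cite{harshaw} applies (cf.~Section~\ref{sec:quality}).
\end{proof}

\paragraph{Arbitrarily many alternatives}

For $m=2^{\Theta(k)}$, the problem contains a problem from coding theory.
Let $Q(S)=|S\cap[n_0]|$, and suppose that $m$ binary words of length~$n_0$, weight~$k$, and pairwise overlap at most~$t$ exist.
An approximation scheme for min-aggregation would construct $m$ such words of weight at least $(1-\eps)k$ in time polynomial in $m$ and~$n_0$.
We know of no method that does so for all parameters.
However, for univariate qualities, the remaining difficulty does not depend on the data (cf.~Appendix~\ref{app:table} for the proof):

\begin{proposition}[Approximation scheme with a precomputed table]
\label{prop:table}
Fix $\tau\in(0,1)$ and $\eps\in(0,1/4]$.
Consider the simultaneous-search problem with either aggregation, univariate qualities, $t\geq1$, and $n\geq k+a(k-t)$.
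A randomized polynomial-time algorithm has ratio $1-2\eps$ for all~$a$, given a table of polynomial size that only depends on $(n,k,a)$.
In particular, the problem is not $\mathcal{APX}$-hard unless $\mathcal{NP}\subseteq\mathcal{P}/\mathrm{poly}$.
\end{proposition}

\subsection{Sequential Search}
\label{sec:sequential}

The sequential search of~\cite{bach} repeatedly picks the best set compatible with all earlier ones, so users can stop at any time.
In the worst case, it loses a factor of order $k/t$.
For $Q(S)=|S\cap[k]|$, its second set has quality~$t$, whereas two sets of quality $\lfloor k/2\rfloor$ exist.
The unavoidable loss from stopping at any time is exponentially smaller (cf.~Appendix~\ref{app:seq} for the proof):

\begin{proposition}[Price of not fixing the number of alternatives]
\label{prop:seq}
Let $J=\lceil\log_2(k/t)\rceil+1$ and $H\geq2$.
\begin{enumerate}
\item Let $Q$ have submodularity ratio~$\gamma$, and let $t\geq C\ln(Hk/\gamma)$.
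In time $\mathrm{poly}(n,H,1/\gamma)$, one can find with probability at least $0.9$ a packing $S_1,\dots,S_H$ with
\[
\min_{i\leq m}Q(S_i)\geq\frac{\gamma}{16J}\,\OPT_m\qquad\text{for all }m\leq H .
\]
\item Let $Q(S)=|S\cap[k]|$ and $H\geq\sqrt{k/t}$.
If every prefix of a packing $S_1,\dots,S_H$ has at least $\alpha$ times the best minimum quality of a packing of the same length, then $\alpha\leq6/\ln(k/t)$.
\end{enumerate}
\end{proposition}

\section{Related Work}
\label{sec:related}

We compare our results to work on feature selection (cf.~Section~\ref{sec:rel-fs}) and diverse solutions (cf.~Section~\ref{sec:rel-div}), and we name the sources of our probabilistic tools (cf.~Section~\ref{sec:rel-conc}).

\subsection{Feature Selection}
\label{sec:rel-fs}

\paragraph{Alternative feature selection}

The problem, both aggregations, and the distinction between sequential and simultaneous search come from~\cite{bach}.
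That work proves $\mathcal{NP}$-hardness for min-aggregation and the ratio $t/k$ for univariate qualities.
It leaves approximation schemes, the complexity for other objectives, and embedded methods open.

\paragraph{Conventional feature selection}

\cite{das,elenberg,harshaw} study the selection of one set under a bounded submodularity ratio.
\cite{pilanci,xie,yi} round convex relaxations of sparse ridge regression to one set.
The expectation computed for Proposition~\ref{prop:embedded} is Maurey's sampling argument~\cite{pisier}.
Our addition to it is the passage to many sets with bounded overlap.

\subsection{Diverse Solutions}
\label{sec:rel-div}

\cite{do,neumann} construct diverse solutions for (weakly) submodular objectives around a common greedy part.
\cite{galvez,hanaka} give approximation frameworks that target the summed distance, which does not prevent two solutions from being nearly equal.
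For the minimum distance, \cite{fomin} gives exact algorithms for matroids whose runtime is exponential in the number of solutions and the distance.
\cite{goswami} approximates the minimum distance between matroid bases within $1/6$.
It also uses randomized rounding once distances exceed the logarithm of the number of solutions, but it adds one base at a time.
In contrast, we keep the distance constraints exact and compete with the simultaneous optimum of a non-linear objective.

For disjoint sets and sum-aggregation, the problem resembles submodular welfare maximization, which the continuous greedy algorithm approximates within $1-1/e$~\cite{calinescu}.
Proposition~\ref{prop:greedy} adapts that analysis.

\subsection{Concentration of Measure}
\label{sec:rel-conc}

In a product space, most points are close to any event of non-negligible probability~\cite{talagrand}.
The coordinate-by-coordinate coupling behind Proposition~\ref{prop:repair} follows Marton's proof of this phenomenon~\cite{marton}.
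Etesami, Mahloujifar, and Mahmoody~\cite{etesami} find such a close point algorithmically, by estimating conditional probabilities and changing $O(\sqrt{n\ln(1/(p\delta))})$ coordinates.
That bound may far exceed~$t$.
We instead raise the sampling probabilities slightly and only count added features, which removes the dependence on the dimension.

\section{Conclusions and Future Work}
\label{sec:conclusion}

\subsection{Conclusions}

Once the permitted overlap is large compared to the logarithm of the number of alternatives, one random cost constraint per set can replace all pairwise constraints.
The resulting sets are all as good as a lucky sample from a product distribution in the relaxation, for any notion of quality.
For submodularity ratio~$\gamma$, alternative and conventional feature selection therefore share the approximation threshold $1-e^{-\gamma}$.

\subsection{Future Work}

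\paragraph{Small overlap}

We do not determine the threshold when $t=O(\ln m)$, which includes disjoint sets.
There, applying Theorem~\ref{thm:main} with a larger~$t$ retains the quality guarantee but permits an overlap of $O(\eps^{-2}\ln(m/\eps))$.

\paragraph{Experiments}

Our guarantees are asymptotic, and we did not optimize constants or runtimes.
They do not cover the set sizes $k\in\{5,10\}$ evaluated in~\cite{bach}.
Random-Cost Search is easy to run with a tuned budget, and its behavior for small~$k$ deserves an empirical study.

\appendix

\section{Appendix}
\label{sec:appendix}

This appendix proves the remaining propositions in their order of appearance.

\subsection{Proof of Proposition~\ref{prop:repair}}
\label{app:repair}

\paragraph{Choosing the target}

Draw $K=\lceil p^{-1}\ln(5/\delta)\rceil$ copies of $R(y)$, and let $\hat v$ be their highest quality.
Then $\Pr[\hat v<v]\leq(1-p)^K\leq\delta/5$.
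Let $\mathcal{A}=\{S:Q(S)\geq\hat v\}$ and $p'=\delta/(5K)$.
One sample has a quality whose upper-tail probability is below $p'$ with probability at most~$p'$.
Hence, $\Pr[R(y)\in\mathcal{A}]\geq p'$ except with probability $Kp'=\delta/5$.
We fix such an~$\mathcal{A}$.

\paragraph{An idealized procedure}

Let $\nu$ be the distribution of $R(y)$ conditioned on $R(y)\in\mathcal{A}$.
We decide on the features in the order $1,\dots,n$.
Let $\pi_j$ be the probability under $\nu$ of selecting~$j$, given the earlier decisions.
Select $j$ if and only if $U_j<\pi_j$.
The result has distribution~$\nu$ and thus lies in~$\mathcal{A}$.
Let $X_j$ indicate the event $(1+\eta)y_j\leq U_j<\pi_j$.
We need to bound $X=\sum_jX_j$.

Let $M_j$ be the probability of $R(y)\in\mathcal{A}$, given that $R(y)$ agrees with the first $j$ decisions.
Then $M_0\geq p'$ and $M_n=1$.
By Bayes' rule, $M_j/M_{j-1}$ equals $\pi_j/y_j$ if $j$ is selected and $(1-\pi_j)/(1-y_j)$ otherwise.
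Put $\rho=1+\eta/12$.
Given the earlier steps, the expectation of $\rho^{X_j}\sqrt{M_{j-1}/M_j}$ is
\begin{equation}
\sqrt{y_j\pi_j}+\sqrt{(1-y_j)(1-\pi_j)}+\frac{\eta}{12}\bigl(\pi_j-(1+\eta)y_j\bigr)_+\sqrt{y_j/\pi_j},
\label{eq:step}
\end{equation}
where the last term is zero if $\pi_j=0$.

Let $\Delta=\sqrt{\pi_j}-\sqrt{y_j}$.
The first two terms sum to
\[
1-\tfrac12\Delta^2-\tfrac12\bigl(\sqrt{1-\pi_j}-\sqrt{1-y_j}\bigr)^2\leq1-\tfrac12\Delta^2 .
\]
The last term vanishes unless $\pi_j>(1+\eta)y_j$.
In that case, $\Delta\geq\frac\eta3\sqrt{y_j}$ and $\pi_j-y_j\leq2\Delta\sqrt{\pi_j}$.
The last term is then at most $\frac\eta6\Delta\sqrt{y_j}\leq\frac12\Delta^2$.
Thus, the expression in Equation~\ref{eq:step} is at most~1.

Multiplying over $j$ gives $\E\rho^X\leq M_0^{-1/2}$.
By Markov's inequality, except with probability $\delta/5$,
\[
X\leq\frac{\ln\bigl(5/(\delta\sqrt{p'})\bigr)}{\ln\rho}=O\Bigl(\frac1\eta\ln\frac1{p\delta}\Bigr).
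\]

\paragraph{Implementation}

In step~$j$, complete the earlier decisions at random with probabilities $y_j,\dots,y_n$ until $N=\lceil(3n/\delta)^2\rceil$ completions lie in~$\mathcal{A}$.
Let $\hat\pi_j$ be the fraction of these that contain~$j$, and select $j$ if and only if $U_j<\hat\pi_j$.
If the idealized and the actual procedure agree before step~$j$, they disagree in that step with probability $\E|\hat\pi_j-\pi_j|\leq1/(2\sqrt N)$.
Hence, their results differ with probability at most $\delta/5$.

Since $\hat\pi_j$ is unbiased, the actual decisions also have distribution~$\nu$.
Step~$j$ needs $N/M_{j-1}$ completions in conditional expectation.
The probability of a prefix under $\nu$ is $M_{j-1}/M_0$ times its probability under $R(y)$, so $\E_\nu[1/M_{j-1}]\leq1/M_0$.
Thus, the expected total number of completions is at most $nN/p'$.
We abort after $5nN/(\delta p')$ completions, which happens with probability at most $\delta/5$.
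The five failure probabilities sum to at most~$\delta$.
\qed

\subsection{Proof of Proposition~\ref{prop:greedy}}
\label{app:greedy}

Write $\OPT=\OPT_m$.
We may assume $\gamma\geq\eps$ and $\OPT>0$, since otherwise every $y$ satisfies the claim.

\paragraph{Truncation}

Let $Q^*$ be the highest quality of a set of size at most~$k$.
This set and $m-1$ empty sets form a packing, so $Q^*\leq m\,\OPT$.
Greedy forward selection yields a quality $G$ with $\eps Q^*/2\leq(1-e^{-\gamma})Q^*\leq G\leq Q^*$.
Thus, $B=2G/\eps$ satisfies
\[
Q^*\leq B\leq2m\,\OPT/\eps .
\]
Let $f=\min\{Q,B\}$, $F(y)=\E f(R(y))$, and $g_j(y)=\E f(j\mid R(y))$.
For sets $S,O$ of size at most~$k$, we have
\begin{equation}
\sum_{j\in O}f(j\mid S)\geq\gamma\,\bigl(Q(O)-f(S)\bigr).
\label{eq:trunc}
\end{equation}
Indeed, if $Q(S\cup\{j\})>B$ for some $j\in O$, this term alone is $B-f(S)\geq\max\{0,Q(O)-f(S)\}$.
Otherwise, no term is truncated, and the submodularity ratio applies.

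Let $x^*\in P_m$ be the frequency vector of an optimal packing (cf.~Proposition~\ref{prop:relax}).
For $y\in\theta P_m$, Equation~\ref{eq:chernoff} gives $\Pr[|R(y)|>k]\leq\eps$.
Average Equation~\ref{eq:trunc} over the sets $O$ of the packing and over $S=R(y)$, bounding the left side by zero if $|S|>k$.
We obtain
\begin{equation}
\langle x^*,g(y)\rangle\geq\gamma\,\bigl((1-\eps)\OPT-F(y)\bigr).
\label{eq:gradient}
\end{equation}

\paragraph{Ascent}

Start at $y=0$ and perform $N=\lceil k/\eps\rceil$ steps of length $h=\theta/N$.
In each step, estimate every $g_j(y)$ within $\eps^2G/(km)\leq\eps\gamma\,\OPT/k$.
The range $B$ is $2km/\eps^3$ times this error.
By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\delta$.
Let $w\in P_m$ maximize the inner product with the estimates, and replace $y$ by $y+hw$.
Then $y$ remains in $\theta P_m$, and Equation~\ref{eq:gradient} gives
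\[
\langle w,g(y)\rangle\geq\gamma\,\bigl((1-3\eps)\OPT-F(y)\bigr).
\]

The union of $R(y)$ and an independent $R(hw)$ contains features independently with probabilities at most $y+hw$.
Also, $R(hw)$ equals $\{j\}$ with probability at least $hw_j(1-hk)\geq(1-\eps)hw_j$.
Monotonicity of $f$ therefore yields
\[
F(y+hw)\geq F(y)+(1-\eps)h\,\langle w,g(y)\rangle .
\]
Hence, after each step, the gap $(1-3\eps)\OPT-F(y)$ is at most $1-(1-\eps)\gamma h$ times its previous value.
The final vector satisfies
\[
F(y)\geq(1-3\eps)\bigl(1-e^{-(1-\eps)\gamma\theta}\bigr)\OPT\geq(1-e^{-\gamma\theta}-4\eps)\,\OPT .
\]
Since $0\leq f\leq B$, the event $f(R(y))\geq F(y)-\eps\,\OPT$ has probability at least $\eps\,\OPT/B\geq\eps^2/(2m)$.
Finally, $Q\geq f$.
\qed

\subsection{Proof of Proposition~\ref{prop:embedded}}
\label{app:embedded}

Put $\Lambda=\lambda+1$.
Scaling a coefficient vector by $\lambda/\Lambda$ and using convexity of $L$ shows $Q_\Lambda\geq(\lambda/\Lambda)Q_\lambda$.
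This is the second inequality of the proposition.

\paragraph{The relaxation}

For $x\in P_m$, let $\beta$ attain the maximum in Equation~\ref{eq:psi}, and put $b=-\nabla L(\beta)/(2\Lambda)$.
Stationarity gives $\beta_j=x_jb_j$.
Let
\[
D=L(0)-L(\beta)+\langle\nabla L(\beta),\beta\rangle\geq0,\qquad V=\Lambda\sum_jx_jb_j^2 .
\]
Then $\Psi(x)=D+V$.
Bounding $L$ from below by its tangent at $\beta$ gives $\Psi(x')\leq D+\Lambda\sum_jx'_jb_j^2$ for all $x'\in[0,1]^n$.
Thus, $(\Lambda b_j^2)_j$ is a supergradient of $\Psi$ at~$x$.
At indicator vectors, $\Psi$ equals $Q_\Lambda$.
Concavity and Proposition~\ref{prop:relax} therefore give $\Psi^*:=\max_{P_m}\Psi\geq\OPT_m(Q_\Lambda)$.
We may assume $\Psi^*>0$.

Next, we bound the supergradient.
The unit vectors lie in $P_m$, so Equation~\ref{eq:smooth} gives $\Psi^*\geq(\partial_jL(0))^2/(4(1+\Lambda))$.
The function $z\mapsto L(z)-\langle\nabla L(\beta),z\rangle$ is minimal at $\beta$ and exceeds its minimum by $D$ at zero.
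A step from zero along coordinate~$j$ thus shows $(\partial_jL(0)-\partial_jL(\beta))^2\leq4D\leq4\Psi^*$.
Together, $2\Lambda|b_j|\leq(\sqrt8+2)\sqrt{\Lambda\Psi^*}$, which implies
\begin{equation}
\Lambda b_j^2\leq6\Psi^* .
\label{eq:super}
\end{equation}
Hence, projected supergradient ascent finds a point of value at least $(1-\eps)\Psi^*$ in $\mathrm{poly}(n,1/\eps)$ iterations.
Let $y$ be $1-\eps$ times this point.
Since $\Psi(0)=0$, concavity gives $\psi:=\Psi(y)\geq(1-\eps)^2\Psi^*\geq\Psi^*/2$.

\paragraph{Sampling}

Take $\beta,b,D,V$ at $x=y$, and let $s_j$ indicate $j\in R(y)$.
Use the coefficients $s_jb_j$, which differ from $\beta$ by $h_j=(s_j-y_j)b_j$.
Equation~\ref{eq:smooth} yields
\[
Q_\lambda(R(y))\geq W:=D+(\Lambda+1)\sum_js_jb_j^2-h^\top\Gamma h .
\]
The $h_j$ are independent and centered, so $\E\,h^\top\Gamma h\leq\sum_jy_jb_j^2$.
Therefore, $\E W\geq D+V=\psi$.

Convexity and Equation~\ref{eq:smooth} imply $h^\top\Gamma h\geq0$.
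Thus, $W\leq D+2Y$ for $Y=\Lambda\sum_js_jb_j^2$.
The variable $Y$ has mean~$V$ and, by Equation~\ref{eq:super}, variance at most $6\Psi^*V\leq12\psi^2$.
Hence, $\E(D+2Y)^2\leq52\psi^2$.
For the event $\mathcal{G}=\{W\geq(1-\eps)\psi\}$, the Cauchy--Schwarz inequality gives
\[
\eps\psi\leq\E[W\mathbf{1}_{\mathcal{G}}]\leq\sqrt{52\psi^2\Pr[\mathcal{G}]}.
\]
Apply Theorem~\ref{thm:round} with $p=\eps^2/52$ and $v=(1-\eps)\psi\geq(1-3\eps)\Psi^*$.
\qed

\subsection{Proof of Proposition~\ref{prop:table}}
\label{app:table}

If Equation~\ref{eq:range} holds, use Propositions~\ref{prop:uni} and~\ref{prop:padding}.
Otherwise, $2^t$ is polynomial in $m\leq n$.
Sort the qualities decreasingly and scale them such that $q_1+\dots+q_t=1$; the case $q=0$ is trivial.
Padding $m$ copies of $[t]$ shows that the optimal average and the optimal minimum are both at least~1.

Set qualities below $\eps/k$ to zero, and round the others down to powers of $1-\eps$.
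A set of size $k$ and quality $v$ retains a quality of at least $(1-\eps)v-\eps$.
Thus, an optimal solution for the rounded vector has ratio $1-2\eps$.

It remains to count the rounded vectors.
Their first $t$ entries form a non-increasing sequence over $O(\log k)$ values, which leaves $2^{t+O(\log k)}=\mathrm{poly}(n)$ possibilities.
The other entries are zero or lie in $[(1-\eps)\eps/k,1/t]$.
Since $k/t\leq2/(1-\tau)$, they take $O(1)$ values, whose multiplicities leave $n^{O(1)}$ possibilities.
The table stores an optimal solution for each rounded vector.

The tables for all $(n,k,a)$ up to a given input length form polynomial advice, which can also replace the randomness.
An approximation scheme with such advice for an $\mathcal{APX}$-hard problem implies $\mathcal{NP}\subseteq\mathcal{P}/\mathrm{poly}$.
\qed

\subsection{Proof of Proposition~\ref{prop:seq}}
\label{app:seq}

\paragraph{Algorithm}

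For $b\in[J]$, let $m_b=2^{b-1}$.
Block $b<J$ consists of the $m_b$ indices~$i$ with $m_b\leq i<2m_b$.
Block $J$ consists of all $i\geq m_J$, where $k/t\leq m_J\leq2k$.
Dropping the worst set of a packing does not lower its average, so $\OPT_m$ is non-increasing in~$m$.
Hence, it suffices that each set in block~$b$ has quality at least $v_b=\gamma\,\OPT_{m_b}/(16J)$.

For each block, apply Proposition~\ref{prop:greedy} with $m_b$ sets, $\theta=1/(4J)$, $\eps=\gamma\theta/20$, and $\delta=1/(100J)$.
Its condition holds because $k>t\geq C\ln(Hk/\gamma)$.
Since $1-e^{-\gamma\theta}-5\eps\geq\gamma\theta/4$, we obtain $y^b\in\theta P_{m_b}$ such that $R(y^b)$ reaches $v_b$ with probability at least $p=\eps^2/(4k)$.

Give each feature an independent uniform color $\chi_j\in[J]$.
For each block $b<J$, draw uniform vectors $V_i$ by the rank construction of Section~\ref{sec:constraints} for $m_b$ alternatives.
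For block $J$, draw them independently.
For $i$ in block~$b$, put
\[
U_{ij}=\frac{((\chi_j-b)\bmod J)+V_{ij}}{J},\qquad T_i=\{j:U_{ij}<2y^b_j\}.
\]
Each $U_i$ is uniform on $[0,1)^n$.
With $w=2Jy^b\in\frac12P_{m_b}$, we have $j\in T_i$ if and only if $\chi_j=b$ and $V_{ij}<w_j$.
Thus, sets $T_i$ from different blocks are disjoint.

Two indices in a block $b<J$ both satisfy $V_{ij}<w_j$ with probability $2\int_0^{w_j}c(u)\,du=\varphi(w_j)$.
Their expected overlap is therefore at most $t/2$.
In block~$J$, it is at most $\sum_jw_j^2\leq(t+k/m_J)/4\leq t/2$ by Equation~\ref{eq:phi}.
Also, $\E|T_i|\leq k/2$.
For large~$C$, Equation~\ref{eq:chernoff} shows that, with probability at least $0.99$, all overlaps are at most $3t/4$ and all sizes at most $3k/4$.

Finally, apply Proposition~\ref{prop:repair} to each $U_i$ with $\eta=1$ and $\delta=1/(100H)$.
It yields sets of quality at least $v_b$ with $|S_i\setminus T_i|\leq C_0\ln(100H/p)\leq t/8$.
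These sets form a packing.

\paragraph{Lower bound}

Let $H_0=\lfloor\sqrt{k/t}\rfloor$.
For $m\leq H_0$, disjoint sets achieve a minimum quality of $\lfloor k/m\rfloor\geq k/(2m)$.
Hence, $Q(S_m)\geq\alpha k/(2m)$.
By inclusion--exclusion,
\[
\frac{\alpha k}{2}\sum_{m=1}^{H_0}\frac1m\leq\sum_{m=1}^{H_0}|S_m\cap[k]|\leq k+\binom{H_0}{2}t\leq\frac{3k}{2}.
\]
The harmonic sum is at least $\ln(H_0+1)\geq\frac12\ln(k/t)$, which proves the claim.
\qed

\end{document}
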